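# Distribution-free inference in a perturbed monotone degradation process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degradation is modelled by an unknown increasing Lévy process with mean rate $m$, perturbed by an independent Brownian motion $\tau B$. The process is observed over arbitrary time gaps $\Delta_1\le\dots\le\Delta_N$. We show that, for every such scheme, the smallest detectable perturbation is of exact order $m/W$, where $W=\sum_k 1/(k\sqrt{\Delta_k})$. A companion index determines when monotonicity can be tested against general Lévy alternatives. The same quantities give necessary and sufficient conditions for consistent estimation of the perturbation and of the degradation law. Several regular, sparse and random schemes are worked out.

## 1. Introduction and model

Two families of processes dominate degradation modelling. The gamma process [1, 16] describes damage that only accumulates. The Wiener process with drift [5] allows decreases, which may be read as small repairs or as noise. Bordes, Paroissin and Salami [4] proposed the sum of the two. They gave sufficient conditions on the inspection times for moment estimators to be consistent and asymptotically normal, and derived a test for the absence of the Brownian term.

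Two questions lie behind that work. Which inspection schemes allow the damage to be separated from its perturbation? When can the data show that the observed process is not monotone? The answers in [4] depend on the gamma assumption. For example, for a regularly observed Poisson process of unit rate, which is monotone, their estimator of $\tau^2$ converges to $1-1/\sqrt2$.

We answer both questions without this assumption and for all schemes. A *subordinator* is a nondecreasing Lévy process. A *perturbed subordinator* is a process
$$D_t=Y_t+\tau B_t,\qquad t\ge0,$$
where $Y$ is a subordinator with $m=\mathbb EY_1<\infty$, $B$ is an independent Brownian motion and $\tau\ge0$. Let $\Delta_1\le\dots\le\Delta_N$ be the gaps between successive inspections, pooled over all items. Set
$$W=\sum_{k=1}^N\frac1{k\sqrt{\Delta_k}},\qquad I(t)=\frac1t\sum_{\Delta_k\le t}\Delta_k+\sqrt t\,W_{>t},$$
where $W_{>t}$ is $W$ computed from the gaps larger than $t$, ranked afresh. Our results are the following.

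- The minimax detection boundary for $\tau$ is of order $m/W$, with constants that do not depend on the scheme (Theorem 10).
- A departure from monotonicity of any kind at time scale $t$ can be detected if $I(t)$ is large, and not if $I(t)$ is small (Theorem 9).
- Along an infinite scheme, $\tau$ can be estimated consistently if and only if $W=\infty$. The law of $Y$ can be estimated consistently if and only if $I(1)=\infty$ (Theorem 8).

In particular, $N$ inspections spaced $\Delta$ apart reveal non-monotonicity down to the time scale $\Delta/\log^2N$, and no further.

The closest earlier work concerns equidistant or bounded gaps. Neumann and Reiß [13] constructed minimum-distance estimators at a fixed frequency, and observed that $\tau$ cannot be estimated uniformly over all Lévy processes. Aït-Sahalia and Jacod [2] test for a Brownian component at high frequency. For equidistant data, Reiß [14] obtained separation rates for hypotheses on the volatility and on the jumps, and Jacod and Reiß [9] found the high-frequency minimax rate for the volatility. Kappus [10] obtained minimax rates for the Lévy density under irregular but bounded gaps. Duval [7] proved impossibility results for compound Poisson processes when a common gap tends to infinity. To our knowledge, neither the detection boundary for monotonicity nor an exact consistency criterion for unrestricted schemes was known.

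Several tools are borrowed. Inference from a Kolmogorov neighbourhood follows Donoho [6]. Lemma 4 is a real-variable form of the classical logarithmic integral inequality for functions analytic in a half-plane [12]. The device of hiding a Gaussian term in the two parts of a signed Lévy measure is taken from [9]. Here it must be carried out with positive jumps only, and at all sampling scales at once.

Section 2 treats an arbitrary scheme. It builds a confidence set, proves matching upper and lower bounds, and then deduces the results on estimation and testing. Section 3 is devoted to particular schemes, including the five considered in [4].

## 2. General case

The data are independent variables $X_1,\dots,X_N$, where $X_k$ has the law of $D_{\Delta_k}$. For a Lévy process we write $\mathbb Ee^{iuD_t}=e^{t\psi(u)}$, and for a subordinator $\mathbb Ee^{-\rho Y_t}=e^{-t\phi(\rho)}$. A perturbed subordinator satisfies $\mathbb Ee^{-\rho D_t}=e^{t\Lambda(\rho)}$, where
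$$\Lambda(\rho)=\tfrac12\tau^2\rho^2-\phi(\rho),\qquad 0\le\phi(\rho)\le m\rho\qquad(\rho\ge0).\tag{1}$$
The letters $c$ and $C$ denote positive absolute constants, unless a dependence is indicated.

Adding a gap does not decrease $W$ or $I(t)$. The index $W$ of a union of two schemes is at most the sum of their indices. For an infinite sequence of gaps, listed in order of collection, we define $W$ and $I(t)$ as limits along initial segments. If $W<\infty$, every bounded interval contains finitely many gaps. The gaps can then be sorted, and $W$ is the sum of the corresponding series.

Short gaps can be removed by *merging*. Let $T_1$ be the sum of the gaps not exceeding 1. Add up the corresponding increments in successive groups of total length in $(1,2]$, discard the remainder, and keep the other increments. At least $(T_1-1)/2$ groups are formed. The new scheme has all gaps larger than 1, and its index $W$ is at least
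$$\max\Big\{W_{>1},\ \frac1{\sqrt2}\log\frac{1+T_1}2\Big\}.\tag{2}$$
This bound tends to infinity with $I(1)=T_1+W_{>1}$.

### 2.1. A confidence set

For $j\ge0$ put $p_j=2^j$ and $k_j=2^{p_j-1}$, so that $k_0=1$ and $k_{j+1}=2k_j^2$. We call $j$ a *level* if $k_j\le N$, and set
$$w_j=p_j/\sqrt{\Delta_{k_j}},\qquad V=\sum_jw_j.$$
A level $j\ge1$ is *good* if $\Delta_{k_j}\le16\Delta_{k_{j-1}}$. Given an integer $j_0\ge1$, let $\mathcal J$ be the set of good levels $j\ge j_0$.

**Lemma 1.**

(a) *We have $W\le V\le4W$. This also holds for an infinite sorted scheme.*

(b) *For each good level $j$ there is a set $Q_j$ of $n_j=k_{j-1}$ indices whose gaps lie in an interval $[\delta_j,(1+16/n_j)\delta_j]$, with $\Delta_1\le\delta_j\le\Delta_{k_j}$.*

(c) *If $\Delta_1\ge1$, then $\sum_{j\in\mathcal J}w_j\ge W/2-2^{j_0}$.*

*Proof.* (a) Split the indices into dyadic ranges. This gives $\sum_{k_j\le k<k_{j+1}}1/k\le p_j$ and $\sum_{k_{j-1}<k\le k_j}1/k\ge p_j/4$. The claim follows because the gaps are sorted.

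(b) The range $k_{j-1}<k\le k_j$ contains $n_j$ disjoint runs of $n_j$ consecutive indices. On one of them the gaps vary by at most $\Delta_{k_j}/n_j\le16\Delta_{k_{j-1}}/n_j$. Take this run for $Q_j$ and its smallest gap for $\delta_j$.

(c) If a level $j\ge1$ is not good, then $w_j<w_{j-1}/2$. Such levels therefore contribute at most $V/2$ to $V$. The levels below $j_0$ contribute at most $\sum_{j<j_0}p_j<2^{j_0}$. ∎

For $j\in\mathcal J$ and any Lévy process $D$, define
$$\widehat F_j(x)=\frac1{n_j}\sum_{k\in Q_j}1_{\{X_k\le x\}},\qquad F_j^D(x)=\frac1{n_j}\sum_{k\in Q_j}\mathbb P(D_{\Delta_k}\le x).$$
We say that $D$ is *compatible* with the data if
$$\|\widehat F_j-F^D_j\|_\infty\le n_j^{-1/4}\quad\text{for all }j\in\mathcal J.$$
Our estimator will be a compatible process. Our test will reject monotonicity when no subordinator is compatible. Compatibility is a Borel relation between the data and the law of $D_1$. By the Jankov–von Neumann theorem [11], both procedures can be taken universally measurable.

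**Lemma 2.** *Whatever the true Lévy process, it fails to be compatible with probability at most $\sum_{j\ge j_0}8n_j^{1/4}e^{-\sqrt{n_j}/2}$. This bound is independent of the scheme and tends to 0 as $j_0\to\infty$.*

*Proof.* Put $\epsilon=n_j^{-1/4}$. Consider the quantiles of $F_j^D$ at the multiples of $\epsilon/2$ in $(0,1)$; there are at most $2/\epsilon$ of them. If $|\widehat F_j-F_j^D|\le\epsilon/2$ at these points, and likewise for the left limits, then $\|\widehat F_j-F_j^D\|_\infty\le\epsilon$. By Hoeffding's inequality [8], each condition fails with probability at most $2e^{-n_j\epsilon^2/2}$. ∎

### 2.2. Finite-sample properties

We first compare two compatible Lévy processes $D$ and $D^0$, with exponents $\psi$ and $\psi_0$. Put $\gamma=1/100$, and let $j_*$ be a sufficiently large absolute constant. We work under the following assumption.

**(H)** $\Delta_1\ge1$, $j_0\ge j_*$ and $W\ge2^{j_0+2}$. Both $D$ and $D^0$ are compatible with the same data, and $\mathbb E|D_1|\le1$.

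**Lemma 3.** *Under (H) there are numbers $U_j\in(0,1/2]$, $j\in\mathcal J$, such that*
$$|\psi(u)-\psi_0(u)|\le e^{-\gamma p_j}\quad\text{for }|u|\le U_j,\tag{3}$$
$$S:=\sum_{j\in\mathcal J}p_jU_j\ge cW.\tag{4}$$

*Proof.* Let $q(u)=\mathbb E\min(4,u^2D_1^2)$. This function is continuous and nondecreasing on $[0,\infty)$, and
$$q(2u)\le4q(u),\qquad\int_0^\infty\frac{q(u)}{u^2}\,du=4\,\mathbb E|D_1|\le4.\tag{5}$$
For $|u|\le1/2$ we have $|e^{\psi(u)}-1|\le|u|$. Hence
$$|\psi(u)|\le2|u|,\qquad-\operatorname{Re}\psi(u)\le2\big(1-\operatorname{Re}e^{\psi(u)}\big)\le q(u).$$
Moreover $\mathbb E|D_s|\le s$ for $s\ge1$. For rational $s$ this follows from $D_s/s=\mathbb E[D_1\mid D_s]$, and Fatou's lemma gives the general case.

Let $U_j$ be the largest $u\le1/2$ such that
$$\delta_jq(u)\le\gamma p_j\quad\text{and}\quad\delta_ju\le p_j^3.$$

**Proof of (3).** We drop the index $j$ and note that $n=2^{p/2-1}\ge16$. Compatibility gives $\|F^D-F^{D^0}\|_\infty\le\epsilon$ with $\epsilon=3\cdot2^{-p/8}$.

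Let $0<|u|\le U$, so that $\int|ux|\,dF^D(x)\le2p^3$. Put $M=2^{p/16}$. Integrate by parts on $\{|ux|\le M\}$ and bound the two masses outside this interval. We obtain
$$\Big|\frac1n\sum_{k\in Q}\big(e^{\Delta_k\psi(u)}-e^{\Delta_k\psi_0(u)}\big)\Big|\le\frac{4p^3}M+(4+2M)\epsilon\le Cp^32^{-p/16}.$$

Set $d(u)=\delta(\psi_0(u)-\psi(u))$ and suppose that $|d(u)|\le1$. Then $\delta|\psi(u)|$ and $\delta|\psi_0(u)|$ are at most $3p^3$. Both exponents have nonpositive real part. Replacing $\Delta_k$ by $\delta$ therefore changes each exponential above by at most $48p^3/n$. Since $|e^{\delta\psi(u)}|\ge e^{-\gamma p}$, it follows that
$$\tfrac14|d(u)|\le|e^{d(u)}-1|\le Cp^32^{-p/16}e^{\gamma p}.$$
As $(\log2)/16>2\gamma$, this gives $|d(u)|\le e^{-\gamma p}<1$ when $j_*$ is large enough.

Thus $|d|$ takes no value in $(e^{-\gamma p},1]$ on $[-U,U]$. Since $d$ is continuous and $d(0)=0$, we have $|d|\le e^{-\gamma p}$ on the whole interval. As $\delta\ge1$, (3) follows.

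**Proof of (4).** One of the three constraints defining $U_j$ is an equality. Using $w_j\le p_j/\sqrt{\delta_j}\le p_j$ in each case, we get
$$w_j\le2p_jU_j+\sqrt{U_j/p_j}+10\sqrt{p_jq(U_j)}.$$
The first terms sum to $2S$. The second terms sum to at most $\sqrt S$, since $U_j\le S/p_j$.

For the third terms, let $h=\sum_jp_j1_{[U_j/2,U_j]}$, so that $\int h=S/2$. The $p_j$ are distinct powers of 2, hence $\sum_j\sqrt{p_j}\,1_{[U_j/2,U_j]}\le4\sqrt h$. By (5),
$$\sqrt{q(U_j)}\le3\int_{U_j/2}^{U_j}\sqrt{q(u)}\,\frac{du}u.$$
The Cauchy–Schwarz inequality and (5) then yield
$$\sum_j\sqrt{p_jq(U_j)}\le12\int_0^\infty\sqrt{h(u)q(u)}\,\frac{du}u\le12\sqrt{2S}.$$
By Lemma 1(c), $W/4\le2S+C\sqrt S$. Since $W\ge1$, this proves (4). ∎

The next lemma turns accuracy at low frequencies into information about small fluctuations. Write $\mathcal Lf$ for the derivative of $s\mapsto\mathbb Ef(D_s)$ at $0$, and $\mathcal L_0f$ for the same quantity for $D^0$. If $f$ and its first two derivatives are continuous and vanish at infinity, then [15, Theorem 31.5]
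$$\mathcal Lf=\beta f'(0)+\tfrac12\tau^2f''(0)+\int\big(f(x)-f(0)-xf'(0)1_{\{|x|\le1\}}\big)\nu(dx),$$
where $(\beta,\tau^2,\nu)$ is the triplet of $D$.

**Lemma 4.** *Assume (H), let $\rho,R\ge1$, and suppose that $|\psi(u)-\psi_0(u)|\le b(1+u^2)$ for all $u$. There is a function $f\ge0$ of the above kind, equal to $e^{-\rho x}$ on $[-R,\infty)$, such that*
$$|\mathcal Lf-\mathcal L_0f|\le C_{\rho,R}\,(1+b)\,e^{-cW/\rho}.$$

*Proof.* Let
$$\ell(u)=\frac\gamma2\sum_{j\in\mathcal J}p_j\Big(1-\frac{|u|}{U_j}\Big)_+.$$
Where $\ell(u)>0$, we have $\ell(u)\le\gamma\max\{p_j:U_j>|u|\}$. By (3),
$$|\psi(u)-\psi_0(u)|\,e^{\ell(u)}\le(1+b)(1+u^2)\quad\text{for all }u.\tag{6}$$

Fejér's formula gives $\ell(u)=\int\cos(uy)\,\lambda(dy)$ for the finite positive measure
$$\lambda(dy)=\gamma\sum_{j\in\mathcal J}p_j\frac{1-\cos U_jy}{\pi U_jy^2}\,1_{\{y>0\}}\,dy.$$
Let $\Pi=\sum_{k\ge0}\lambda^{*k}/k!$ and $\widehat\Pi(u)=\int e^{iuy}\Pi(dy)$. Then $|\widehat\Pi(u)|=e^{\ell(u)}$. Also $\int e^{-\rho y}\Pi(dy)=e^\theta$, where
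$$\theta=\int e^{-\rho y}\lambda(dy)=\frac1\pi\int_{\mathbb R}\frac{\rho\,\ell(u)}{\rho^2+u^2}\,du\ge\frac{\gamma S}{4\pi\rho}.$$

Fix a nonnegative Schwartz function $g(x)=\int e^{iux}\widehat g(u)\,du$ that equals $e^{-\rho x}$ on $[-R,\infty)$. Define
$$f(x)=e^{-\theta}\int g(x+y)\,\Pi(dy).$$
The measure $\Pi$ is positive and carried by $[0,\infty)$. Hence $f\ge0$, and $f(x)=e^{-\rho x}$ for $x\ge-R$. Finally,
$$\mathcal Lf-\mathcal L_0f=e^{-\theta}\int(\psi-\psi_0)(u)\,\widehat g(u)\,\widehat\Pi(u)\,du.$$
The result follows from (6) and (4). ∎

**Proposition 5.** *Assume (H).*

(a) *If $D$ and $D^0$ are perturbed subordinators and $\mathbb E|D_1^0|\le1$, then for $\rho\ge1$,*
$$|\Lambda(\rho)-\Lambda_0(\rho)|\le C_\rho e^{-cW/\rho}.$$

(b) *For each $\eta>0$ there is a number $K_\eta$, depending only on $\eta$, such that if $D^0$ is any subordinator and $W\ge K_\eta$, then $\mathbb P(D_1\le-\eta)<\eta$.*

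*Proof.* The function $\sqrt{|\psi|}$ is subadditive [3, §7] and is at most 1 on $[-1/2,1/2]$. Hence $|\psi(u)|\le C(1+u^2)$.

(a) The same bound holds for $\psi_0$. In the absence of negative jumps, the function of Lemma 4 satisfies $\mathcal Lf=\Lambda(\rho)$ and $\mathcal L_0f=\Lambda_0(\rho)$. Take $R=1$.

(b) We use $|1-e^{iy}|\le3(1-e^{-|y|})$ and the concavity of $\phi_0$. For $\rho\ge1$ they give
$$|\psi_0(u)|\le3\phi_0(|u|)\le3\phi_0(\rho)(1+|u|).$$
Since $\mathcal L_0f=-\phi_0(\rho)$, Lemma 4 yields
$$\mathcal Lf\le-\phi_0(\rho)+C_{\rho,R}\big(1+\phi_0(\rho)\big)e^{-cW/\rho}.$$
Thus $\mathcal Lf\le1$ once $W$ exceeds a number depending only on $\rho$ and $R$.

Let $D'$ be $D$ with its jumps below $-R$ removed, and let $\bar\nu$ be the rate of these jumps. The event $E$ that none of them occurs in $[0,1]$ is independent of $D'$. By [15, Theorem 25.17], $\mathbb Ee^{-\rho D_1'}=e^{\mathcal L'f}$, where $\mathcal L'$ refers to $D'$. Because $f\ge0$ and $f(0)=1$, we have $\mathcal Lf\ge\mathcal L'f-\bar\nu$. Therefore
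$$\mathbb E\big[e^{-\rho D_1}1_E\big]=e^{\mathcal L'f-\bar\nu}\le e.$$
By Doob's inequality,
$$\mathbb P(E^c)\le\mathbb P\Big(\sup_{s\le1}|D_s-s\,\mathbb ED_1|\ge R/2\Big)\le4/R.$$
Hence $\mathbb P(D_1\le-\eta)\le4/R+e^{1-\rho\eta}$. It remains to choose $R$ and $\rho$ large in terms of $\eta$. ∎

We now construct processes that the data cannot separate. Suppose that $F(z)=\int e^{-zx}\mu(dx)$ on the imaginary axis, with $\mu$ a finite signed measure. We then write $\|F\|=|\mu|(\mathbb R)$. This norm is submultiplicative, and for $\zeta>0$,
$$\|\zeta/(z+\zeta)\|=1,\qquad\|z/(z+\zeta)\|\le2.$$

**Lemma 6.** *Consider a finite or infinite scheme with $W<\infty$, and let $\kappa>0$ satisfy $\kappa\ge4W$. There are a subordinator $G$ with $\mathbb EG_1\le800W$, and a product*
$$A(z)=\prod_l\frac z{z+\zeta_l},\qquad\zeta_l>0,\quad\zeta_1=\zeta_2=\kappa,\quad\sum_l\zeta_l\le3\kappa,$$
*with the following properties.*

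(a) *$A$ and $(z^2A)'-2z$ are transforms of signed measures on $[0,\infty)$, with $\|A\|\le5$ and $\|(z^2A)'-2z\|\le60\kappa$.*

(b) *$\sum_k\Delta_k\,\|z^2Ae^{-\Delta_k\phi_G}\|\le1/25$.*

*Proof.* For each level put $\xi_j=\Delta_{k_j}^{-1/2}$. Let $(\zeta_l)$ consist of $\kappa,\kappa$, followed by each $\xi_j$ repeated $p_j$ times. Its sum is $2\kappa+V\le3\kappa$. Let $G$ be a sum of independent gamma processes, the $j$th having rate $\xi_j$ and shape $200p_j\xi_j^2$ per unit time. Then $\mathbb EG_1=200V\le800W$.

**Proof of (a).** Let $A_l$ be the product of the first $l$ factors. Telescoping and logarithmic differentiation give
$$z(A-1)=-\sum_l\zeta_lA_l,\qquad z^2A'=A\sum_l\zeta_l\frac z{z+\zeta_l}.\tag{7}$$
To bound $\|A\|$ we may rescale so that $\kappa=1$. Every factor has modulus at most 1 when $\operatorname{Re}z\ge0$, and $|A(iu)|\le u^2/(1+u^2)$. By (7),
$$|A(z)-1|\le\min(2,3/|z|),\qquad|A'(iu)|\le3/(1+u^2).$$
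By the Paley–Wiener theorem, $A-1$ is the Laplace transform of a real function $a\in L^2(0,\infty)$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|a\|_1^2\le\frac\pi2\int_0^\infty(1+x^2)a(x)^2dx\le\frac14\Big(24+\frac{9\pi}2\Big)<16.$$
So $\|A\|\le5$. The same proof applies to every subproduct containing the first two factors. In particular $\|A_l\|\le5$ for all $l$, the case $l=1$ being trivial.

Now $(z^2A)'-2z=2z(A-1)+z^2A'$. By (7), each of these two terms has norm at most $30\kappa$.

**Proof of (b).** The function $\frac z{z+\xi}\big(\frac\xi{z+\xi}\big)^s$ is the transform of the difference of two gamma laws, with shapes $s$ and $s+1$. Its norm is $\mathbb E|1-\Gamma_s/s|\le s^{-1/2}$, where $\Gamma_s$ is a standard gamma variable of shape $s$.

Let $k_j\le k<k_{j+1}$. Write $p=p_j$, $\xi=\xi_j$ and $y=\Delta_k\xi^2\ge1$. Separate the factors of level $j$ in both $A$ and $e^{-\Delta_k\phi_G}$. What remains has norm at most 5. With $s=(200py-2)/(p+2)\ge64y$, we obtain
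$$\Delta_k\|z^2Ae^{-\Delta_k\phi_G}\|\le5y\,\Big\|\Big(\frac z{z+\xi}\Big)^{p+2}\Big(\frac\xi{z+\xi}\Big)^{200py-2}\Big\|\le5y\,s^{-(p+2)/2}\le\frac5{64}\,8^{-p}.$$
There are fewer than $k_{j+1}=4^p/2$ such indices $k$. The sum in (b) is therefore at most $\frac5{128}\sum_j2^{-p_j}<1/25$. ∎

For $t,\eta>0$, let $\mathcal H(t,\eta)$ be the class of all Lévy processes such that
$$0<\mathbb E|D_t|<\infty\quad\text{and}\quad\mathbb P\big(D_t\le-\eta\,\mathbb E|D_t|\big)\ge\eta.$$
These are the processes that decrease appreciably over a time $t$. The cause may be a Brownian term, a negative drift, negative jumps or jumps of infinite variation. Every integrable Lévy process other than a subordinator belongs to $\mathcal H(t,\eta)$ for small enough $\eta$.

Given two processes, $d_{TV}$ denotes the largest difference between the probabilities they assign to an event determined by the data.

**Proposition 7.** *For any finite or infinite scheme the following hold.*

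(a) *Let $W<\infty$ and $0<\tau\le m/(1000W)$. There are a subordinator and a perturbed subordinator with coefficient $\tau$, both of mean rate $m$, with $d_{TV}\le(100\,\tau W/m)^2$.*

(b) *Let $I(1)<\infty$. There are pairs of distinct subordinators of finite mean for which $d_{TV}$ is arbitrarily small.*

(c) *Let $I(t)\le1/4$. There are a subordinator and a member of $\mathcal H(t,\eta_0)$ with $d_{TV}\le11\,I(t)$. Here $\eta_0>0$ is an absolute constant.*

*Proof.* Each pair has the form $G+Z^0$ and $G+Z^1$, where $Z^0$ and $Z^1$ are Lévy processes independent of $G$. Write $\mathbb Ee^{-zZ^l_s}=e^{s\Lambda^l(z)}$ for imaginary $z$. Then
$$e^{s\Lambda^1}-e^{s\Lambda^0}=s(\Lambda^1-\Lambda^0)\int_0^1e^{s(v\Lambda^1+(1-v)\Lambda^0)}dv.$$
The integral is the transform of a probability measure. Consequently
$$d_{TV}\le\frac12\sum_k\Delta_k\,\big\|(\Lambda^1-\Lambda^0)e^{-\Delta_k\phi_G}\big\|.\tag{8}$$

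**(a)** Rescale space so that $m=1000W$ and $\tau\le1$. Apply Lemma 6 with $\kappa=4W$. Let $\sigma$ be the measure with transform $(z^2A)'-2z$. Letting $z\downarrow0$ in (7) shows that its total mass is zero. Its positive and negative parts $\sigma_\pm$ thus have the same mass, which is at most $120W$.

The functions
$$\phi_\pm(z)=\int_{[0,\infty)}\frac{1-e^{-zx}}x\,\sigma_\pm(dx),$$
with integrand equal to $z$ at $x=0$, are Laplace exponents of subordinators. They satisfy $z^2A=z^2+\phi_+-\phi_-$. Take
$$\Lambda^0=-\tfrac12\tau^2\phi_+,\qquad\Lambda^1=\tfrac12\tau^2(z^2-\phi_-).$$
The processes $G+Z^0$ and $G+Z^1$ have the same mean rate, at most $860W$. Adding a common positive drift makes it equal to $m$. Since $\Lambda^1-\Lambda^0=\tau^2z^2A/2$, (8) gives $d_{TV}\le\tau^2/100$, which is the claimed bound.

**(b)** Apply Lemma 6 to the gaps larger than 1, with $G=0$ if there are none. Let $\mu$ be the measure with transform $\widetilde A=z^2A/(z+\kappa)^2$. It has total mass zero and norm at most 20. The second identity in (7), applied to $\widetilde A$, gives
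$$\int x\,|\mu|(dx)=\|\widetilde A'\|\le50/\kappa.$$
Treating short and long gaps separately, we find
$$\sum_k\Delta_k\|\widetilde Ae^{-\Delta_k\phi_G}\|\le20\,T_1+\frac1{25\kappa^2}.\tag{9}$$
Let $Z^1$ and $Z^0$ be compound Poisson processes with Lévy measures $\epsilon\mu_+$ and $\epsilon\mu_-$, restricted to $(0,\infty)$. Then $\Lambda^1-\Lambda^0=\epsilon\widetilde A\not\equiv0$. By (8) and (9), $d_{TV}\to0$ as $\epsilon\to0$.

**(c)** Rescale time so that $t=1$, and write $I=I(1)$. Use the construction in (b) with $\kappa=1/I$, so that $\mathbb EG_1\le800/\kappa$. Let $r$ be the convolution of $\mu$ with the density $\kappa e^{\kappa x}1_{\{x<0\}}$. Then $\int r=0$ and $\int|x\,r(x)|\,dx\le70/\kappa$. For $x<0$,
$$r(x)=\widetilde A(\kappa)\,\kappa e^{\kappa x},\qquad\text{where }\widetilde A(\kappa)\ge e^{-5}.$$

Let $Z^1$ and $Z^0$ be compound Poisson processes with Lévy densities $r_+$ and $r_-$. Since $r>0$ on $(-\infty,0)$, the process $G+Z^0$ is a subordinator. We have $\Lambda^1-\Lambda^0=\widetilde A\,\kappa/(\kappa-z)$, and $\kappa/(\kappa-z)$ has norm 1. So (8) and (9) give $d_{TV}\le11I$.

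The process $D=G+Z^1$ satisfies $\mathbb E|D_1|\le870/\kappa$. At time 1 its increasing part is at most $1740/\kappa$ with probability at least $1/2$. Independently, it makes downward jumps at rate at least $e^{-5}$, with exponential sizes of mean $1/\kappa$. Hence $\mathbb P(D_1\le-1/\kappa)\ge c$. Take $\eta_0=\min(c,1/870)$. ∎

### 2.3. Asymptotic properties

In this subsection the scheme is infinite, and estimators use its first $N$ increments. Consistency is required at every perturbed subordinator. No bound on $m$ or $\tau$ is assumed known.

**Theorem 8.**

(a) *If $I(1)=\infty$, there are estimators $\widehat\tau$ and $\widehat Y$ such that, almost surely, $\widehat\tau\to\tau$ and the law of $\widehat Y_t$ converges weakly to that of $Y_t$ for every $t$. If $I(1)<\infty$, no estimator of the law of $Y_1$ is consistent, even in probability and even when $\tau=0$ is known.*

(b) *If $W=\infty$, there is a strongly consistent estimator of $\tau$. If $W<\infty$, no estimator of $\tau$ is consistent, even in probability.*

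*Proof.* A consistent estimator forces $d_{TV}=1$ between any two processes with different values of the target. The negative statements therefore follow from Proposition 7(b) and 7(a).

**Sufficiency in (a).** For an integer $s\ge1$, let $\mathcal K_s$ be the class of perturbed subordinators with $m+\tau\le s$. Its members satisfy $\mathbb E|D_1|\le s$. Choose $j_0=j_0(s)\ge j_*$ so that the bound of Lemma 2 is at most $2^{-s}$.

Apply (2) and Proposition 5(a) to the processes divided by $s$. We obtain a deterministic increasing sequence $(N_s)$ with the following property. After merging the first $N_s$ increments, any two compatible members of $\mathcal K_s$ satisfy
$$|\Lambda(\rho)-\Lambda_0(\rho)|\le1/s\quad\text{for }\rho=1,2,\dots,s^2.$$
For $N_s\le N<N_{s+1}$, let $\widehat Y+\widehat\tau B$ be such a compatible member, or the zero process if there is none.

By the Borel–Cantelli lemma, almost surely the true process is a compatible member of $\mathcal K_s$ for all large $s$. Taking $\rho=s^2$ in (1) then gives
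$$|\widehat\tau^2-\tau^2|\le2s^{-5}+2s^{-1}\longrightarrow0.$$
It follows that $\widehat\phi(\rho)\to\phi(\rho)$ for every positive integer $\rho$. Thus all moments of $e^{-\widehat Y_t}$ converge to those of $e^{-Y_t}$. These variables take values in $(0,1]$, so weak convergence follows.

**Sufficiency in (b).** By (a) we may assume that $I(1)<\infty$. Since $W=\infty$, there are infinitely many gaps not exceeding 1, and they are summable. Choose a subsequence along which $\sum\sqrt{\Delta_k}<\infty$.

Along it, $X_k/\sqrt{\Delta_k}$ is the sum of an $\mathcal N(0,\tau^2)$ variable and a nonnegative variable of mean $m\sqrt{\Delta_k}$. The latter variables tend to zero almost surely. The averages of $X_k^2/\Delta_k$ therefore converge almost surely to $\tau^2$. ∎

If an item fails when $Y$ exceeds a threshold $x$, its probability of failure by time $t$ is $\mathbb P(Y_t>x)$. Part (a) gives a consistent estimator of this probability whenever $x$ is not an atom of $Y_t$.

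### 2.4. Statistical inference

The *error* of a test is the sum of its worst-case error probabilities of the two kinds. Let $\mathcal E(t,\eta)$ be the infimum of the errors of all tests of "$D$ is a subordinator" against $\mathcal H(t,\eta)$. The null hypothesis carries no moment condition.

**Theorem 9.** *For all $\eta,\varepsilon\in(0,1)$ there is a number $K(\eta,\varepsilon)$ such that, for every finite scheme and every $t>0$,*
$$I(t)\ge K(\eta,\varepsilon)\quad\Longrightarrow\quad\mathcal E(t,\eta)\le\varepsilon.$$
*Conversely, if $\eta\le\eta_0$, then $\mathcal E(t,\eta)\ge1-11\,I(t)$.*

*Proof.* The converse follows from Proposition 7(c), and is trivial when $I(t)>1/4$.

For the first statement, rescale time so that $t=1$ and merge the short gaps. Choose $j_0\ge j_*$ so that the bound of Lemma 2 is at most $\varepsilon/2$. Reject when no subordinator is compatible. The error of the first kind is then at most $\varepsilon/2$.

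Let $D\in\mathcal H(1,\eta)$, and suppose that $D$ and some subordinator are both compatible. Divide the data and both processes by $\mathbb E|D_1|$, which preserves compatibility. By (2), if $K(\eta,\varepsilon)$ is large enough, the merged scheme satisfies (H) and $W\ge K_\eta$. Proposition 5(b) then contradicts $D\in\mathcal H(1,\eta)$. So the test rejects whenever $D$ is compatible, and this has probability at least $1-\varepsilon/2$. ∎

We return to the Brownian perturbation. Fix $m>0$ and $\varepsilon\in(0,1/2]$, and consider perturbed subordinators with mean rate at most $m$. Let $\tau_*$ be the infimum of the values $\tau_0$ for which "$\tau=0$" can be tested against "$\tau\ge\tau_0$" with error at most $\varepsilon$.

**Theorem 10.** *For every finite scheme,*
$$\frac m{1000\,W}\le\tau_*\le C_\varepsilon\,\frac mW.$$
*Suppose moreover that $W\sqrt{\Delta_1}$ exceeds a constant depending only on $\varepsilon$. Then the upper bound is attained by a test that does not use $m$ and keeps its level for every subordinator.*

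*Proof.* Proposition 7(a) with $\tau=m/(1000W)$ gives $d_{TV}\le1/100$. This proves the lower bound.

For the upper bound, let $K=K(1/2000,\varepsilon)$ and $t=K^2/W^2$. Consider alternatives with $\tau\ge4\varepsilon^{-2}m\sqrt t$, which corresponds to $C_\varepsilon=4K/\varepsilon^2$.

Suppose first that $W\sqrt{\Delta_1}>K$, that is, $t<\Delta_1$. Then $I(t)=K$. Since $mt\le\tau\sqrt t$, we have $\mathbb E|D_t|\le2\tau\sqrt t$ and
$$\mathbb P(D_t\le-\tau\sqrt t)\ge\mathbb P(Y_t\le2mt)\,\mathbb P(B_1\le-3)\ge1/2000.$$
Hence $D\in\mathcal H(t,1/2000)$. The test of Theorem 9 applies, and it does not involve $m$.

Suppose now that $t\ge\Delta_1$. Reject when $|X_1|>2m\Delta_1/\varepsilon$. By Markov's inequality the level is at most $\varepsilon/2$. Under the alternative, the density of $X_1$ is at most $(2\pi\tau^2\Delta_1)^{-1/2}$. The probability of acceptance is therefore at most
$$\frac{4m\sqrt{\Delta_1}}{\varepsilon\tau\sqrt{2\pi}}\le\frac\varepsilon2.\qquad∎$$

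## 3. Particular cases

**The five schemes of [4].** There are $n\ge2$ items, and item $i$ is inspected $N_i$ times. If the smallest gap occurs $n'$ times, then
$$\log(1+n')\le W\sqrt{\Delta_1}\le1+\log N.$$
Theorem 10 gives the following orders as $n\to\infty$.

| Case | Scheme | Order of $\tau_*/m$ |
|---|---|---|
| 1, 2 | The same fixed instants for all items, regular or not | $\sqrt{\Delta_1}/\log n$ |
| 3 | $N_i=i$, regular on $[0,T]$ | $\sqrt T/(\sqrt n\,\log n)$ |
| 4 | $N_i=i$, regular on $[0,iT]$ | $\sqrt T/\log n$ |
| 5 | $N_i=2^{i-1}$, regular on $[0,T]$ | $\sqrt T/(n\,2^{n/2})$ |

In each case the gaps are bounded and their sum diverges, so $I(1)=\infty$. Strongly consistent estimators thus exist in all five cases. This includes Case 5, which the results of [4] do not cover.

**Equal gaps.** Here $\tau_*\asymp m\sqrt\Delta/\log N$. Take $D_t=mt+\tau B_t$ with $\tau=C_\varepsilon m\sqrt\Delta/\log N$. The probability of observing any negative increment is at most
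$$N\exp\big(-\log^2N/(2C_\varepsilon^2)\big)\longrightarrow0.$$
The test therefore rejects monotonicity although, with probability tending to one, every observed increment is positive.

**Random inspections.** Let the $N$ gaps be independent exponential variables of mean $\Delta$, independent of the process, and condition on them. Rényi's representation gives $\Delta_k\ge\Delta\,\Gamma_k/N$, with equality for $k=1$. Since $\mathbb E\Gamma_k^{-1/2}\le C/\sqrt k$, the index $W$ is of order $\sqrt{N/\Delta}$ in probability. For the same number of inspections and the same mean spacing, randomisation lowers the boundary from $m\sqrt\Delta/\log N$ to $m\sqrt{\Delta/N}$.

**Sparse inspections.** Let $\Delta_k=(\log k)^2(\log\log k)^\beta$ for large $k$. By Theorem 8, consistent estimation of $\tau$, or of the law of $Y$, is possible if and only if $\beta\le2$. For $\beta=0$, the subschemes whose gaps lie within a factor 2 of each other have uniformly bounded index $W$. Consistency then comes from adding up the contributions of infinitely many scales.

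The sign of the jumps is essential here. Let $a\ne0$ be a real even Schwartz function whose Fourier transform vanishes on $[-1,1]$. Add $2B$ to compound Poisson processes with Lévy densities $\epsilon a_+$ and $\epsilon a_-$. Use (8) with $2B$ in place of $G$, together with the Plancherel bound from Lemma 6. For gaps at least 1 this gives
$$d_{TV}\le C_a\,\epsilon\sum_k\Delta_k^2e^{-2\Delta_k}.$$
With jumps of both signs, consistent estimation thus already fails for $\Delta_k=\log(k+2)$.

## 4. Concluding remarks

Monotonicity and a finite mean are enough to separate Lévy degradation from a Brownian perturbation. The indices $W$ and $I(t)$ describe the schemes for which this is possible, and $m/W$ is the order of the smallest perturbation that can be detected.

The constants in the proofs are far from optimal. The procedures also require an infinite-dimensional feasibility problem to be solved, and no simulation study is presented. Sharp constants and a fast implementation remain open.
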